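# A Sparsity Barrier to Optimal AMG Convergence for Nonsymmetric and Indefinite Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal convergence theory for algebraic multigrid (AMG) assigns a two-grid rate to a matrix, a relaxation and a coarse dimension. The rate is attained by dense transfer operators and serves as a target for sparse ones. We show that this target can be out of reach. We give random nonsymmetric, Hermitian indefinite and positive definite matrices, with at most five nonzeros per row, whose optimal rates are asymptotically those of one-dimensional model problems. For these matrices, consider stationary Petrov–Galerkin V-cycles with geometrically decreasing levels, sparse relaxation and bounded transient error growth. With high probability, every such cycle with bounded stencils needs $n^{c}$ sweeps to halve the error, and polylogarithmically many sweeps require storage $n^{1+c/\log\log n}$. Storage is measured through the longest row or column, or by the number of nonzeros if the operators have bounded norms. The sparsity patterns are arbitrary. For Galerkin multigrid with Gauss–Seidel relaxation on the normal equations, no assumption on transient growth is needed. We also treat stable two-grid methods with bounded relaxation, an exact coarse solve and well-conditioned transfer operators. At a fixed coarsening ratio $n/n_c$, their uniform convergence requires stencils exponentially large in $n/n_c$.

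## 1. Introduction

Algebraic multigrid (AMG) [16] aims to solve a sparse nonsingular system
$$A\mathbf x=\mathbf b,\qquad A\in\mathbb C^{n\times n},$$
in $O(n)$ operations. It combines a relaxation $M$ with a correction from a space of dimension $n_c<n$, defined by an interpolation $P$ and a restriction $R$. The two-grid error propagator is
$$E_{TG}=(I-\Pi)(I-M^{-1}A),\qquad \Pi=P(RAP)^{-1}RA. \tag{1.1}$$

For Hermitian positive definite (HPD) matrices, the two-grid rate is known exactly [4], and the best interpolation consists of eigenvectors of a pencil formed from $A$ and the symmetrized relaxation [2]. Ali, Brannick, Kahl, Krzysik, Schroder and Southworth [1] carried this construction over to nonsymmetric and indefinite matrices. They tested it on several problems, including a random sparse matrix, and proposed its rate as a target for practical solvers. Optimality in norm was proved in [7] and extended in [14]. Sufficient conditions for multilevel convergence of nonsymmetric AMG are given in [11, 15].

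The optimal transfer operators are dense. The value of the target therefore depends on the following question. If the optimal two-grid rate is as good as that of a model problem at every coarsening ratio, must there be an efficient sparse multigrid method?

We show that the answer is no. Let $U$ be a random unitary matrix with two nonzeros per row, as defined in Section 3, and consider
$$A_{\rm ns}=I-U,\qquad A_{\rm ind}=\mathrm i(U^*-U),\qquad A_{\rm pd}=2I-U-U^*. \tag{1.2}$$
If $U$ were the cyclic shift, these would be the upwind, Hermitian centered and second difference operators. Our matrices are normal and have the same limiting spectra as these operators. The optimal theory is thus exact in norm and predicts the same rates for both. Nevertheless, the following hold with high probability.

1. Consider a stationary Petrov–Galerkin cycle with geometrically decreasing levels and the sparse relaxations of Section 2. V-cycles are always covered, and other cycles under condition (2.2). Suppose that it halves the error in $k$ sweeps, amplifies it by at most $K$ along the way, and has complexity $W$ in the sense of Section 2. Then
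$$\log(kK\log n)\cdot\log(kKW\log n)\ge c\log n.$$
So $k$, $K$ and $W$ cannot all be polylogarithmic. If the stencils are bounded, then $kK\ge n^c$ (Theorem 5.3).
2. For Galerkin multigrid on the normal equations, with geometrically decreasing levels and Gauss–Seidel relaxation in any order, these bounds hold without $K$. Here $W$ is measured by the longest column of each interpolation (Theorem 5.5).
3. Even with an exact coarse solve, a stable, uniformly convergent two-grid method with bounded relaxation and well-conditioned transfer operators needs stencils of size $\exp(c\,n/n_c)$ at a fixed ratio $n/n_c$ (Theorem 5.6).

These bounds concern existence. The transfer operators may depend on $A$ in any way, need not follow its graph, and may be computed at any cost. A qualitative form of the first two results holds for all nonsingular matrices with unimodular entries on regular, locally tree-like patterns of fixed degree at least three (Theorem 6.1).

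Several earlier ideas enter the proofs. Lee, Wu, Xu and Zikatanov [8] showed the importance of representing near-null vectors in the subspaces that are relaxed. Brooks and Lindenstrauss [3], and then Ganguly and Srivastava [5], proved that eigenvectors of high-girth graphs cannot be localized. We use their device of a matrix polynomial with exponentially small entries, and the Fejér kernel as in [5]. Splitting a linear algorithm into a sparse part and a low-rank part goes back to Valiant [17]; see [10] for the version with bounded magnitudes. Our main new step is an inequality for sparse matrices in Schatten norms. It shows that a sparse, stable correction acts, outside a small subspace, like a relaxation of polylogarithmic norm. In contrast to our results, symmetric diagonally dominant matrices have multilevel solvers of linear size on every graph [9].

Section 2 describes the cycles and their cost. Section 3 reviews the optimal theory and evaluates it for (1.2). Section 4 contains the linear algebra and the probabilistic estimates, and Section 5 the lower bounds. Examples follow in Section 6 and conclusions in Section 7.

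## 2. Multilevel cycles in matrix form

We write $\|\cdot\|$ for the Euclidean norm, $\|X\|_{\max}$ for the largest modulus of an entry, and $\|X\|_{S_{2p}}=(\operatorname{tr}(X^*X)^p)^{1/2p}$. A matrix is *$s$-sparse* if every row and every column has at most $s$ nonzeros. The product of an $s$-sparse and an $s'$-sparse matrix is $ss'$-sparse.

The singular values of $A$ are $\sigma_1\le\dots\le\sigma_n$. With $|A|=(A^*A)^{1/2}$, we measure errors in
$$\|\mathbf x\|_\alpha=\||A|^\alpha\mathbf x\|,\qquad 0\le\alpha\le1,$$
and set $\beta=\max(\alpha,1-\alpha)$. The cases $\alpha=0$ and $\alpha=1$ are the Euclidean and residual norms. The case $\alpha=1/2$ is the norm of [11], which is the energy norm when $A$ is HPD.

Fix $\theta\in(0,1)$. A *hierarchy* has sizes $n_0=n$ and $n_l\le\theta n_{l-1}$, and transfer operators $P_l,R_l^*\in\mathbb C^{n_{l-1}\times n_l}$. Its matrices are $A_0=A$ and $A_l=R_lA_{l-1}P_l$. Put $\widehat P_l=P_1\cdots P_l$ and $\widehat R_l=R_l\cdots R_1$. A relaxation step on level $l$ acts on the fine-grid error by
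$$F=I-BA,\qquad B=\widehat P_lM_l^{-1}\widehat R_l. \tag{2.1}$$
The operator denoted by $M_l^{-1}$ may be singular, as in $F$-relaxation. An exact solve is the case $M_l=A_l$. The error propagator of any number of V-, F- or W-cycles is a product of steps (2.1).

**Definition 2.1.** Fix $\alpha$ and a cycle index $\mu\ge1$. For $k,K\ge1$, a *$(k,K)$-run* is a sequence of steps $F_1,\dots,F_e$ such that

1. level $l$ is relaxed at most $k\mu^l$ times;
2. $\|F_j\cdots F_i\|_\alpha\le K$ for all $i\le j$;
3. $\|F_e\cdots F_1\|_\alpha\le1/2$.

Thus $k$ counts sweeps and $K$ measures transient growth. If every step is nonexpansive, then $K=1$. We assume
$$\mu\theta^{\beta}<1. \tag{2.2}$$
This always holds for V-cycles, where $\mu=1$. In the Euclidean and residual norms it is the usual condition for a cycle to have linear cost.

We next describe the cost. Levels with $n_l\le n^{2/3}$ are free and may be dense. Fix constants $\nu\ge1$ and $\Lambda\ge2$. On each of the other levels we allow $\nu$ different operators $M_l^{-1}$, each a product of at most $\nu$ square factors. These factors, together with $P_l$ and $R_l$, are the *components* of the level. The hierarchy has *complexity $W\ge1$* if it satisfies one of the following conditions.

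* **(S1)** Every component of level $l$ is $(Wn/n_l)$-sparse. The entries are arbitrary.
* **(S2)** Every component has at most $Wn$ nonzeros and norm at most $\Lambda$. A factor of $M_l^{-1}$ may instead be the inverse of such a matrix $X$, provided $\|X^{-1}\|\le\Lambda$.

It has *stencil size $\Delta\ge2$* if, in addition, every component is $\Delta$-sparse. For an inverse factor this refers to $X$. Nothing is charged for the coarse matrices $A_l$.

Condition (S1) covers Jacobi, block Jacobi and sparse approximate inverse relaxation. Condition (S2) also covers Gauss–Seidel, Kaczmarz and incomplete LU relaxation in any ordering, as long as the factors and the inverted triangular matrices obey the stated bounds.

## 3. Optimal two-grid theory review

The following result defines the target rate.

**Lemma 3.1** ([1, Theorem 5.1 and Corollary 5.2]). *Let $A$ and $M$ be nonsingular and $M^{-1}A$ diagonalizable, with eigenvalues ordered by $|1-\lambda_1|\ge\dots\ge|1-\lambda_n|$. Let the columns of $P_\sharp$ and $R_\sharp^*$ be the first $n_c$ right and left eigenvectors of the pencil $(A,M)$, taken from $M$-biorthogonal bases. Then $\rho(E_{TG})=|1-\lambda_{n_c+1}|$.*

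We now define $U$. Let $n$ be even, split the indices into consecutive pairs, and write $[x]$ for the pair containing $x$. Let $\tau$ be a uniformly random permutation, with matrix $S_\tau\mathbf e_x=\mathbf e_{\tau(x)}$. Let $\omega_1,\dots,\omega_n$ be uniform on the unit circle, independent of each other and of $\tau$. Set
$$U=\operatorname{diag}(\omega_x)\,S_\tau\,(I_{n/2}\otimes H),\qquad H=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$
This is a scattering matrix on a random network, of the kind studied in [6]. The matrices (1.2) are 5-sparse, and $A_{\rm pd}=A_{\rm ns}^*A_{\rm ns}$. "With high probability" means with probability tending to one as $n\to\infty$.

Put $V=U$ for $A_{\rm ns}$ and $A_{\rm pd}$, and $V=U^2$ for $A_{\rm ind}$. Then $|A|=|I-V|$ for $A_{\rm ns}$ and $A_{\rm ind}$, while $A_{\rm pd}=|I-V|^2$. Let $\mathcal N(\psi)$ count the eigenvalues $e^{\mathrm i\phi}$ of $V$ with $|\phi|\le\psi$.

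**Lemma 3.2.** *With high probability, $\mathcal N(n^{-2})=0$ and*
$$|\mathcal N(\psi)-n\psi/\pi|\le n^{3/5}\qquad(0\le\psi\le\pi). \tag{3.1}$$
*In particular, each matrix in (1.2) has condition number $O(n^4)$, and*
$$\sigma_{3m}\le 8\pi m/n\qquad(n^{2/3}\le m\le n/3). \tag{3.2}$$

*Proof.* Condition on $\tau$. Multiplying $U$ by a unimodular scalar preserves its law, so $\mathbb E\,\mathcal N(\psi)=n\psi/\pi$. Markov's inequality gives the first claim.

The number $\mathcal N(\psi)$ counts the singular values of $I-V$ that are at most $2\sin(\psi/2)$. Changing one phase changes $V$ by a matrix of rank at most two, and hence changes $\mathcal N(\psi)$ by at most two. By the bounded differences inequality [12], a deviation larger than $n^{3/5}/2$ has probability at most $2\exp(-n^{1/5}/8)$. A union bound over $\psi=\pi j/n$ and monotonicity give (3.1).

For (3.2), take $\psi=\min(\pi,4\pi m/n)$ and use $|A|\le2|I-V|$. ∎

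**Corollary 3.3 (Target rates).** *Use $M^{-1}=I/2$ for $A_{\rm ns}$, $M^{-1}=A_{\rm ind}/4$ for $A_{\rm ind}$, and $M^{-1}=I/4$ for $A_{\rm pd}$. With high probability, for all $n_c$ and $\alpha$, the optimal two-grid method satisfies*
$$\|E_{TG}\|_\alpha=\rho(E_{TG})=\cos^{\gamma}\!\Big(\frac{\pi n_c}{2n}\Big)+O(n^{-2/5}),$$
*where $\gamma=1$ for $A_{\rm ns}$ and $\gamma=2$ otherwise.*

*Proof.* Take $P_\sharp=R_\sharp^*$ from an orthonormal eigenbasis of $U$. All matrices involved are diagonal in this basis. An eigenvalue $e^{\mathrm i\phi}$ of $V$, with $|\phi|\le\pi$, gives $|1-\lambda|=\cos^\gamma(\phi/2)$. Apply Lemma 3.1 and (3.1). ∎

## 4. Dispersion of sparse vectors and matrices

The powers of $U$, unlike those of the cyclic shift, spread a unit vector over many entries. Let $g=\lfloor(\log_2n)/10\rfloor$.

**Lemma 4.1.** *With high probability,*
$$\|U^j\|_{\max}\le2^{1-j/2}\qquad(1\le j\le2g), \tag{4.1}$$
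$$\sum_{x,y}|(U^j)_{xy}|^4\le n^{11/12}\qquad(g<j\le2n^{1/100}). \tag{4.2}$$

*Proof.* Form a directed graph whose vertices are the pairs. Each index $x$ is an edge from $[\tau^{-1}(x)]$ to $[x]$, so every vertex has two outgoing edges. The entry $(U^j)_{xy}$ is a sum over the walks $(x_1,\dots,x_j)$ that start at $[y]$ and end with the edge $x_j=x$. Each walk contributes $\pm2^{-j/2}\omega_{x_1}\cdots\omega_{x_j}$.

*Proof of (4.1).* Explore the graph from $[y]$ to depth $2g$, revealing $\tau$ one value at a time. At most $2n^{1/5}$ edges are revealed. Each ends at a vertex already found with conditional probability $O(n^{-4/5})$. This happens twice with probability $O(n^{-6/5})$. So, with high probability, every exploration gives a rooted tree with at most one extra edge.

In such a graph, a walk from the root to a given vertex is determined by how often it uses the extra edge. If that edge lies on a directed cycle, different numbers of uses give different lengths. Otherwise it is used at most once. Hence at most two walks contribute to each entry.

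*Proof of (4.2).* Fix $y$ and expand $U^j\mathbf e_y\otimes U^j\mathbf e_y$ over ordered couples of walks. Call a couple *simple* if neither walk repeats a vertex and the two have no vertex in common after their common initial segment. Initial segments of simple couples are simple. The edges of a simple couple form a rooted tree with at most two leaves. Its monomial in the phases lists these edges, so it determines the couple up to order. This use of random phases as a record of the walk is in the spirit of [18].

Let $\Psi_j$ be the sum over simple couples of length $j$. Let $\Phi_i$ be the sum over couples of length $i$ that first fail to be simple at step $i$. Then
$$U^j\mathbf e_y\otimes U^j\mathbf e_y=\Psi_j+\sum_{i=1}^j(U\otimes U)^{j-i}\Phi_i. \tag{4.3}$$

Each term of $\Phi_i$ has squared modulus $4^{-i}$. At most two terms share both their last edges and their monomial, because these data determine the simple initial segment up to order. Distinct monomials are orthogonal. Averaging over the phases therefore gives $\mathbb E_\omega\|\Phi_i\|^2\le2p_i$, where $p_i$ is the probability that two independent random walks from $[y]$ first fail to be simple at step $i$.

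Reveal $\tau$ along these random walks. Before failure at most $2j$ new edges are revealed. Each ends at a visited vertex with probability at most $4j/(n-2j)$. Thus $\mathbb E\sum_{i\le j}p_i\le16j^2/n$ for $j\le n/4$. Since $U\otimes U$ is unitary, the sum in (4.3) has expected squared norm at most $32j^3/n$.

Now project (4.3) onto the span of the vectors $\mathbf e_x\otimes\mathbf e_x$. The terms of $\Psi_j$ that survive have two equal walks. There are at most $2^j$ of them, with distinct monomials. Hence
$$\mathbb E\sum_x|(U^j)_{xy}|^4\le2^{1-j}+64j^3/n.$$
In the stated range of $j$, the sum over $y$ is $O(n^{9/10})$. By Markov's inequality, (4.2) fails for a given $j$ with probability $O(n^{-1/60})$. A union bound finishes the proof. ∎

The multilevel bounds use Lemma 4.1 only through the following property.

**Definition 4.2.** Let $a\ge2$. A nonsingular matrix $A$ is *$(a,g)$-dispersive* if it is $a$-sparse, $\|A\|\le a$, and for every integer $1\le r\le g$ there is a matrix $X_r$ with
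$$\|X_r\|\le ar^2,\qquad \|I-AX_r\|_{\max}\le a2^{-r/a},\qquad\|I-X_rA\|_{\max}\le a2^{-r/a}.$$

The adjoint of such a matrix is again $(a,g)$-dispersive.

**Corollary 4.3.** *With high probability, the matrices (1.2) are $(5,g)$-dispersive.*

*Proof.* Let $G_r=I+V+\dots+V^{r-1}$. For the three matrices, take $X_r=G_r$, $X_r=-\mathrm iUG_r$ and $X_r=G_rG_r^*/2$, respectively. Then $I-AX_r=I-X_rA$ equals $U^r$, $U^{2r}$ and $(U^r+U^{-r})/2$. Apply (4.1). ∎

If $Y$ is positive semidefinite, then $|Y_{xy}|\le(Y_{xx}+Y_{yy})/2$. If $Y$ is also $s$-sparse, it follows that
$$|\operatorname{tr}(YX)|\le s\,\|X\|_{\max}\operatorname{tr}Y\qquad\text{for every }X. \tag{4.4}$$

The next lemma is the main tool. It says that on sparse matrices, $A$ behaves as if its condition number were polylogarithmic in the sparsity.

**Lemma 4.4.** *Let $A$ be $(a,g)$-dispersive, let $p\ge1$ be an integer, and suppose that*
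$$r=r(s):=\big\lceil a\log_2\!\big(2a(as)^{2p}\big)\big\rceil\le g.$$
*Then every $s$-sparse $B\in\mathbb C^{n\times n}$ and every vector $\mathbf w$ with at most $s$ nonzeros satisfy*
$$\|B\|_{S_{2p}}\le(2ar^2)^2\|ABA\|_{S_{2p}},\qquad\|\mathbf w\|\le2ar^2\|A\mathbf w\|.$$

*Proof.* The matrix $Y=(B^*B)^p$ is $s^{2p}$-sparse. By (4.4) and the choice of $r$, we have $|\operatorname{tr}Y(I-AX_r)|\le\frac12\operatorname{tr}Y$. Hölder's inequality for Schatten norms gives
$$\|B\|_{S_{2p}}^{2p}\le2\big|\operatorname{tr}\big((B^*B)^{p-1}B^*\cdot BA\cdot X_r\big)\big|\le2ar^2\|B\|_{S_{2p}}^{2p-1}\|BA\|_{S_{2p}}.$$
So $\|B\|_{S_{2p}}\le2ar^2\|BA\|_{S_{2p}}$.

The same argument applies to the $as$-sparse matrix $(BA)^*$, with $A^*$ in place of $A$. It gives $\|BA\|_{S_{2p}}\le2ar^2\|ABA\|_{S_{2p}}$, which proves the first claim.

For the second, (4.4) with $Y=\mathbf w\mathbf w^*$ and $X=I-X_rA$ gives $\|\mathbf w\|^2\le2|\mathbf w^*X_rA\mathbf w|$. ∎

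## 5. Lower bounds for sparse AMG

Below, $c$ and $C$ are positive constants that depend only on the fixed parameters $a,p,\alpha,\theta,\mu,\nu,\Lambda$. The events of high probability are those of Lemmas 3.2 and 4.1. They depend only on $U$, so each theorem holds for all methods simultaneously.

We first show that sparse, stable corrections make little progress on some slow vector, even when a low-rank part is added to them.

**Lemma 5.1.** *Let $A$ be $(a,g)$-dispersive, $K\ge1$, $1\le m\le n/3$ and $r=r(s)\le g$. Let the matrices $F_j=I-(B_j+B_j^\flat)A$ satisfy conditions 2 and 3 of Definition 2.1. Assume the following.*

1. *The $B_j^\flat$ vanish on a common subspace of codimension at most $m$, and so do their adjoints.*
2. *At most $J$ of the $B_j$ are nonzero, and these take at most $N$ distinct values.*
3. *Each $B_j$ satisfies $\|B_jA\|_\alpha\le2K$ and lies within $S_{2p}$-distance $n^{1/2p}$ of an $s$-sparse matrix.*

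*Then*
$$C\,JK^2r^4\,(Nn/m)^{1/2p}\,\sigma_{3m}^{\beta}\ge1. \tag{5.1}$$

*Proof.* Let $A=Q|A|$ be the polar decomposition. For any $F$,
$$|A^*|^{1-\alpha}(AFA^{-1})^*|A^*|^{\alpha-1}=Q\big(|A|^\alpha F|A|^{-\alpha}\big)^*Q^*.$$
The map $F\mapsto(AFA^{-1})^*$ reverses products and sends $I-BA$ to $I-B^*A^*$. It therefore turns the hypotheses for $(A,\alpha)$ into those for $(A^*,1-\alpha)$. We may assume $\alpha\le1/2$, so that $\beta=1-\alpha$.

Let $B$ be one of the $B_j$, and let $B'$ be its sparse approximation. Since
$$ABA=Q|A|^{1-\alpha}\big(|A|^\alpha BA|A|^{-\alpha}\big)|A|^\alpha,$$
we have $\|ABA\|\le2aK$. Hence $\|AB'A\|_{S_{2p}}\le(2aK+a^2)n^{1/2p}$. Lemma 4.4, applied to $B'$, gives $\|B\|_{S_{2p}}\le C_0Kr^4n^{1/2p}$. Consequently at most $m/N$ singular values of $B$ exceed
$$b:=C_0Kr^4(Nn/m)^{1/2p}.$$

Consider vectors $\mathbf x$ in the span of the right singular vectors of $A$ for $\sigma_1,\dots,\sigma_{3m}$. Require $A\mathbf x$ to be orthogonal to the right singular vectors of each $B_j$ whose singular values exceed $b$. This imposes at most $m$ linear conditions. Require also $B_j^\flat A\mathbf x=0$ for all $j$, which imposes at most $m$ more. So there is such an $\mathbf x$ with $\|\mathbf x\|_\alpha=1$. It satisfies
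$$\|B_jA\mathbf x\|_\alpha\le a\,b\,\|A\mathbf x\|\le a\,b\,\sigma_{3m}^{1-\alpha}.$$
Finally,
$$\mathbf x-F_e\cdots F_1\mathbf x=\sum_jF_e\cdots F_{j+1}\,B_jA\mathbf x.$$
The left side has $\alpha$-norm at least $1/2$. The right side has $\alpha$-norm at most $JKab\,\sigma_{3m}^\beta$. ∎

Given $L\ge1$ with $\theta^L\ge n^{-1/3}$, put $m=\lceil\theta^Ln\rceil$. Call a level *large* if $n_l>m$, and *small* otherwise. A large level has $l<L$ and $n_l>n^{2/3}$.

**Lemma 5.2.** *In a hierarchy of complexity $W$, each matrix $B$ in (2.1) belonging to a large level lies within $S_{2p}$-distance $n^{1/2p}$ of an $s$-sparse matrix, where*
$$\log s\le CL(L+\log W).$$
*If the stencil size is $\Delta$, one can take $\log s\le CL\log\Delta$.*

*Proof.* The matrix $B$ is a product of at most $2L+\nu$ components. Under (S1), each is $W\theta^{-L}$-sparse, or $\Delta$-sparse in the second case. Then $B$ itself is sparse enough.

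Assume (S2), and write $[\![X]\!]=n^{-1/2p}\|X\|_{S_{2p}}\le\|X\|$. Let $X$ have at most $Wn$ nonzeros and $\|X\|\le\Lambda$. For $0<\delta\le1/2$, obtain $X'$ by zeroing every row and column with more than $b=W/\delta$ nonzeros. At most $\delta n$ rows and $\delta n$ columns are affected. So $X'$ is $b$-sparse, $\|X'\|\le\Lambda$, and
$$[\![X-X']\!]\le2\Lambda\delta^{1/2p}.$$

Replace each component $X$ by $X'$, and each inverse factor $X^{-1}$ by $f(X')$, where
$$f(X)=\Lambda^{-2}\sum_{i<h}(I-\Lambda^{-2}X^*X)^iX^*.$$
We have $X^{-1}-f(X)=(I-\Lambda^{-2}X^*X)^hX^{-1}$, which has norm at most $\Lambda(1-\Lambda^{-4})^h$. Termwise estimates give $\|f(X')\|\le h$ and $[\![f(X)-f(X')]\!]\le h^2[\![X-X']\!]$. The matrix $f(X')$ is $b^{4h}$-sparse.

At most $\nu$ factors are inverses. Replacing the factors one at a time, we obtain a product $B'$ with
$$[\![B-B']\!]\le(2L+\nu)\Lambda^{2L+\nu}h^\nu\Big(\Lambda(1-\Lambda^{-4})^h+2\Lambda h^2\delta^{1/2p}\Big).$$
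This is at most one if $h=\lceil C_1L\rceil$ and $\delta=e^{-C_2L}$, with first $C_1$ and then $C_2$ chosen large. The matrix $B'$ is $b^{2L+4\nu h}$-sparse. If the stencil size is $\Delta$, take $X'=X$ and $b=\Delta$. ∎

We can now prove the main result.

**Theorem 5.3 (Petrov–Galerkin cycles).** *Let $A$ be one of the matrices (1.2), and fix $\alpha,\theta,\mu,\nu,\Lambda$ subject to (2.2). With high probability the following holds. If a hierarchy of complexity $W$ admits a $(k,K)$-run, then $t=kK\log n$ satisfies*
$$\log t\cdot\log(tW)\ge c\log n. \tag{5.2}$$
*If its stencil size is $\Delta$, then also*
$$\log t\cdot\log\Delta\ge c\log n. \tag{5.3}$$
*In particular:*

1. *$kKW\ge\exp(c\sqrt{\log n})$;*
2. *if $kK\le(\log n)^D$ for a fixed $D$, then $W\ge n^{c_D/\log\log n}$ with $c_D>0$;*
3. *if $\Delta$ is fixed, then $kK\ge n^{c_\Delta}$ with $c_\Delta>0$.*

*Proof.* By (2.2), we can fix $p$ so that $\zeta:=\mu\theta^{\beta-1/2p}<1$. Let $n^{-1/3}\le\theta^L\le1/4$, let $s$ be given by Lemma 5.2, and suppose that $r=r(s)\le g$.

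For a step on a large level, take $B_j=B$ and $B_j^\flat=0$. For a step on a small level, take $B_j=0$ and $B_j^\flat=B$. If $l_*$ is the first small level, every $B_j^\flat$ has the form $\widehat P_{l_*}X\widehat R_{l_*}$, and $n_{l_*}\le m$. Also $\|B_jA\|_\alpha\le1+K\le2K$. So Lemma 5.1 applies with $N\le\nu L$ and $J\le kL\mu^L$. Together with (3.2), it gives
$$C\,kK^2r^4L^2\zeta^L\ge1. \tag{5.4}$$

Since $r\le g\le\log n$, we have $kK^2r^4\le t^4$. Choose $L=\lceil C_3\log t\rceil$, with $C_3$ so large that $\theta^L\le1/4$ and $Ct^4L^2\zeta^L<1$. For this $L$, one of the two remaining suppositions must fail.

If $\theta^L<n^{-1/3}$, then $\log t\ge c\log n$, which implies (5.2) and (5.3). Otherwise $r(s)>g$, so $\log s\ge c\log n$. The two bounds of Lemma 5.2 then give (5.2) and (5.3). The three consequences follow by rearranging these inequalities. ∎

For V-cycles under (S1), the coarse matrices need not be of Petrov–Galerkin form.

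**Corollary 5.4 (Arbitrary coarse matrices).** *Consider a V-cycle for one of the matrices (1.2), with $n_l\le\theta n_{l-1}$, arbitrary coarse matrices $A_l$, and at most $\nu$ relaxation steps per level. Assume (S1), with the coarse matrices counted as components. Let its propagator $E$ satisfy $\|E^k\|_\alpha\le1/2$. Let $K\ge1$ bound $\|E^j\|_\alpha$ for $j\le k$, and also the $\alpha$-norm of the propagator of every cycle obtained by omitting all levels beyond a given one. Then, with high probability, the conclusions of Theorem 5.3 hold.*

*Proof.* Let $I-BA$ be the propagator of the cycle restricted to the large levels. A V-cycle enters the small levels once, so $E=I-(B+B^\flat)A$ with $\operatorname{rank}B^\flat\le m$.

The matrix $B=B^{(0)}$ is given by a recursion $B^{(l)}=Z_0+Z_1B^{(l+1)}Z_2$ of depth at most $L$. Each $Z_i$ is a sum of boundedly many products of boundedly many components and copies of $A$. So $B$ is $s$-sparse, with $s$ as in Lemma 5.2. Apply Lemma 5.1 with $F_j=E$, $N=1$ and $J=k$, and conclude as before. ∎

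The next theorem needs no hypothesis on transient growth or cycle index. Consider a Galerkin hierarchy, $R_l=P_l^*$, for the normal equations matrix $A^*A$. A *point relaxation* minimizes the energy $\|A\mathbf e\|$ of the error along one column of some $\widehat P_l$. A Gauss–Seidel sweep on level $l$ consists of $n_l$ point relaxations. For $A=A_{\rm ns}$ we have $A^*A=AA^*=A_{\rm pd}$, so a fine-level sweep is equivalent to a Kaczmarz sweep [1, Section 2].

**Theorem 5.5 (Galerkin cycles).** *Let $A$ be one of the matrices (1.2), and fix $\theta$. With high probability the following holds for every Galerkin hierarchy for $A^*A$ with $n_l\le\theta n_{l-1}$. Suppose that each column of $P_l$ has at most $Wn/n_l$ nonzeros whenever $n_l>n^{2/3}$. Suppose that some sequence of at most $kn$ point relaxations, together with any number of exact solves on levels with $n_l\le n^{2/3}$, has an error propagator of energy norm at most $1/2$. Here $k,W\ge1$.*

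*Then (5.2) holds with $t=k\log n$. If those columns have at most $\Delta$ nonzeros, where $\Delta\ge2$, then (5.3) holds as well.*

*Proof.* Take $L$, $m$ and $l_*$ as above, and $p=1$. On a large level, a column $\mathbf w$ of $\widehat P_l$ has at most $s$ nonzeros, where $s=(W\theta^{-L})^L$, or $s=\Delta^L$ in the second case. Suppose that $r=r(s)\le g$.

In the variable $\mathbf y=A\mathbf e$, every step is an orthogonal projection. A point relaxation removes the component along $\mathbf u=A\mathbf w/\|A\mathbf w\|$. Let $\mathbf u_1,\dots,\mathbf u_J$, with $J\le kn$, be the directions used on large levels.

Let $\mathcal Y$ consist of the vectors in the span of the first $3m$ left singular vectors of $A$ that are orthogonal to $\operatorname{range}(A\widehat P_{l_*})$. The last condition is omitted if there is no small level. Then $\dim\mathcal Y\ge2m$. By Lemma 4.4, the projection of each $\mathbf u_i$ onto $\mathcal Y$ has norm at most
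$$\sigma_{3m}\|\mathbf w\|/\|A\mathbf w\|\le2ar^2\sigma_{3m}.$$
Averaging over an orthonormal basis of $\mathcal Y$, we find a unit vector $\mathbf y\in\mathcal Y$ with
$$\sum_i|\mathbf y^*\mathbf u_i|^2\le\frac{kn}{2m}(2ar^2\sigma_{3m})^2.$$

Run the method from $\mathbf y$. Let $\mathbf y'$ be the result, and let $c_i\mathbf u_i$ be the corrections on large levels. By Pythagoras' theorem, $\sum_i|c_i|^2\le1$. All other corrections are orthogonal to $\mathbf y$. Therefore
$$\tfrac12\le|\mathbf y^*(\mathbf y-\mathbf y')|\le\Big(\sum_i|\mathbf y^*\mathbf u_i|^2\Big)^{1/2}.$$
We have shown, for any dispersive $A$, that
$$C\,k\,r^4\,(n/m)\,\sigma_{3m}^2\ge1. \tag{5.5}$$
By (3.2), this implies (5.4) with $K=1$ and $\zeta=\theta$. The proof ends as for Theorem 5.3. ∎

We finally return to the two-grid method (1.1), with an exact coarse solve. By Corollary 3.3, dense transfer operators give $n$-independent convergence at every fixed ratio $n/n_c$, with $\|I-\Pi\|_\alpha=1$.

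**Theorem 5.6 (Two-grid methods).** *Let $A$ be one of the matrices (1.2). With high probability the following holds. Suppose that, for some $k,K\ge1$,*
$$\|M^{-1}\|\le K,\qquad\|I-\Pi\|_\alpha\le K,\qquad\max_{j<k}\|E_{TG}^j\|_\alpha\le K,\qquad\|E_{TG}^k\|_\alpha\le\tfrac12.$$
*Let $Z=R^*$ if $\alpha<1/2$, and $Z=P$ otherwise. Suppose that $Z$ is $s$-sparse, with $s\ge2$, and let $\kappa$ be the ratio of its extreme singular values. Then either $kK^3>n^{1/200}/8$, or*
$$\log s\ \ge\ \frac{c}{\kappa}\,\min\Big(\frac n{n_c},\ \log n\Big),$$
*where $c>0$ is an absolute constant.*

*Proof.* Assume $kK^3\le n^{1/200}/8$, and write $E=E_{TG}$. The hypotheses give $\|(I-E)^{-1}\|_\alpha\le2kK$.

We first show that $\operatorname{range}(Z)$ nearly contains the slowest modes. Let $\mathbf v$ be a unit eigenvector of $U$ with $V\mathbf v=e^{\mathrm i\phi}\mathbf v$ and $|\phi|\le1$. Then $|A|\mathbf v=\sigma\mathbf v$ with $\sigma\le|\phi|$. Let $\mathbf y$ be a unit vector orthogonal to $\operatorname{range}(Z)$, and recall that $\|A\|\le4$.

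If $\alpha<1/2$, then $R\mathbf y=0$, so $(I-E)A^{-1}\mathbf y=(I-\Pi)M^{-1}\mathbf y$. Hence $\|A^{-1}\mathbf y\|_\alpha\le4kK^3$, and $|\mathbf y^*\mathbf v|\le4kK^3\sigma^{1-\alpha}$.

If $\alpha\ge1/2$, then $\mathbf y^*P=0$, so $\mathbf y^*=\mathbf y^*M^{-1}A(I-E)^{-1}$. Hence $|\mathbf y^*\mathbf v|\le4kK^2\sigma^\alpha$.

In both cases $|\mathbf y^*\mathbf v|\le4kK^3|\phi|^{1/2}$. Let $Q$ be the orthogonal projector onto $\operatorname{range}(Z)$, and let $h=\lfloor n^{1/100}\rfloor$. Since $(4kK^3)^2\le h/2$,
$$\mathbf v^*Q\mathbf v\ge\tfrac12\qquad\text{whenever }|\phi|\le1/h. \tag{5.6}$$

Next we replace $Q$ by a sparse matrix. Enlarge $\kappa$ to be at least two, and scale $Z$ so that the nonzero eigenvalues of $ZZ^*$ lie in $[1,\kappa^2]$. Put $D=\lceil\kappa\rceil$ and $\ell(x)=(\kappa^2+1-2x)/(\kappa^2-1)$. With $\mathsf T_D$ the Chebyshev polynomial, define
$$Y=I-\mathsf T_D(\ell(ZZ^*))/\mathsf T_D(\ell(0)).$$
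We have $\mathsf T_D(\ell(0))\ge\frac12\big(\frac{\kappa+1}{\kappa-1}\big)^D\ge2$. Thus $\frac12Q\le Y\le\frac32Q$, and $Y$ is $s'$-sparse with $s'=s^{3D}$. If $s'>n^{1/100}$, the conclusion follows, so assume $s'\le n^{1/100}$.

The Fejér kernel $f(e^{\mathrm i\phi})=\sum_{|j|<h}(1-|j|/h)e^{\mathrm ij\phi}$ is nonnegative, and it is at least $h/2$ for $|\phi|\le1/h$. By (3.1), at least $n/(4h)$ eigenvalues of $V$ lie in this range. So (5.6) gives
$$\frac n{32}\le\operatorname{tr}(Yf(V))\le\sum_{|j|<h}|\operatorname{tr}(YV^j)|.$$

For $|j|\le g$, (4.1) and (4.4) give
$$|\operatorname{tr}(YV^j)|\le\tfrac32n_c\min\big(1,\,s'2^{1-|j|/2}\big).$$
These terms sum to at most $Cn_c\log s'$.

For $g<|j|<h$, use that $Y$ has at most $s'n$ nonzeros, each of modulus at most $3/2$. Hölder's inequality and (4.2) give
$$|\operatorname{tr}(YV^j)|\le\tfrac32(s'n)^{3/4}n^{11/48}\le\tfrac32s'n^{47/48}.$$
These terms sum to at most $3n^{1/50+47/48}=o(n)$. Hence $\log s'\ge cn/n_c$. ∎

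**Remark 5.7 (Scope).** The bounds concern stationary iterations, and we make no claim about Krylov acceleration. In Theorem 5.3 they apply to the product $kK$, so they do not exclude a method whose intermediate errors grow by a sufficiently large factor and then cancel. Triangular solves with large inverses are outside (S2). We do not claim that the exponents are sharp.

## 6. Examples

We give two analytical examples. The first shows that the hypotheses of Section 5 admit efficient methods for the model problem. The second shows that the multilevel obstruction does not depend on the unitary structure of (1.2).

### 6.1. Periodic advection and diffusion

Let $n$ be a power of two, and replace $U$ by $e^{\mathrm i\pi/n}$ times the cyclic shift. Then (3.1) holds, and the target rates for $A_{\rm ns}$ and $A_{\rm pd}$ are those of Corollary 3.3.

Cyclic reduction for $A_{\rm pd}$ is a Galerkin hierarchy with $\theta=1/2$ and 3-sparse interpolation. One $F$-relaxation on each level, together with the coarsest solve, eliminates the error. Every step is an orthogonal projection in the energy inner product, so $k=K=1$.

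Multiplying $R_1$ and $M_0^{-1}$ on the right by $A_{\rm ns}^*$ gives a Petrov–Galerkin hierarchy for $A_{\rm ns}$. It has bounded stencils and $k=K=1$ in the residual norm.

Thus two families with the same limiting target rates can differ by a power of $n$ in the number of sweeps needed by stable cycles with bounded stencils.

### 6.2. Regular sparse matrices

Fix $d\ge3$, and let $A$ have exactly $d$ nonzeros in each row and column, all of modulus one. The signs or phases are arbitrary, and $A$ need not be normal. Its pattern is a $d$-regular bipartite graph.

Call a sequence of such matrices *locally tree-like* if there are radii $g_n\to\infty$ such that every ball of radius $g_n$ in this graph contains at most one cycle. This holds if the girth tends to infinity. It also holds with high probability for a uniformly random regular pattern.

**Theorem 6.1.** *Consider a locally tree-like sequence of such matrices, all nonsingular.*

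1. *With $M^{-1}=A^*/d^2$ and any fixed ratio $n/n_c$, the rate of Lemma 3.1 stays bounded away from one.*
2. *For hierarchies and runs as in Theorem 5.3, the product $kKW$ tends to infinity. For those of Theorem 5.5, $kW$ tends to infinity.*

*Proof.* Let $\mathcal H=\begin{pmatrix}0&A\\A^*&0\end{pmatrix}$ and $q=d-1$. Short cycles are far apart, so only $o(n)$ vertices lie within a fixed distance of a cycle of a fixed length. On a tree, the phases cancel along every closed walk. The moments of $\mathcal H$ therefore converge to those of the $d$-regular tree.

The limiting law has density $d\sqrt{4q-\lambda^2}/(2\pi(d^2-\lambda^2))$ on $|\lambda|\le2\sqrt q$ [13]. This density is bounded, and it is positive at zero. Hence, for each fixed $\varepsilon\in(0,1)$ and large $n$,
$$c_d\,\varepsilon\le\sigma_{\lceil\varepsilon n\rceil}\le C_d\,\varepsilon. \tag{6.1}$$
The rate in the first claim is $1-\sigma_{n_c+1}^2/d^2$, so that claim follows.

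We next prove dispersion, following [3, 5]. Let $\mathcal H_j$ be the matrix of weighted sums over nonbacktracking walks of length $j$. Then $\mathcal H_0=I$, $\mathcal H_1=\mathcal H$, $\mathcal H_2=\mathcal H^2-dI$, and $\mathcal H_{j+1}=\mathcal H\mathcal H_j-q\mathcal H_{j-1}$ for $j\ge2$. For the Chebyshev polynomials of the second kind, this recurrence gives
$$\mathsf U_j\big(\mathcal H/(2\sqrt q)\big)=q^{-j/2}\sum_{0\le i\le j/2}\mathcal H_{j-2i}.$$
In a graph with at most one cycle, at most two nonbacktracking walks of a given length join two given vertices. Using $2\mathsf T_j=\mathsf U_j-\mathsf U_{j-2}$, we obtain
$$\big\|\mathsf T_j\big(\mathcal H/(2\sqrt q)\big)\big\|_{\max}\le C_d(j+1)q^{-j/2}\qquad(j\le g_n). \tag{6.2}$$

Choose an integer $b$ with $q^2(1-4q/d^2)^b\le1$. For $(4+2b)r\le g_n$, set
$$\varphi(\lambda)=\mathsf T_{4r}\big(\lambda/(2\sqrt q)\big)\,(1-\lambda^2/d^2)^{br}.$$
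Then $\varphi(0)=1$. The first factor has modulus at most one for $|\lambda|\le2\sqrt q$, and at most $q^{2r}$ for $|\lambda|\le d$. So $|\varphi|\le1$ on $[-d,d]$.

With $\lambda=2\sqrt q\cos\vartheta$,
$$1-\lambda^2/d^2=(1-2q/d^2)-(q/d^2)(e^{2\mathrm i\vartheta}+e^{-2\mathrm i\vartheta}).$$
The moduli of these three coefficients sum to one. It follows that
$$\varphi(\lambda)=\sum_j\pm\,\mathbb P(S=j)\,\mathsf T_{|4r+j|}\big(\lambda/(2\sqrt q)\big),$$
where $S$ is a sum of $br$ independent symmetric variables with values in $\{0,\pm2\}$. Hoeffding's inequality gives $\mathbb P(S<-2r)\le e^{-r/(2b)}$. With (6.2), this yields $\|\varphi(\mathcal H)\|_{\max}\le C_de^{-c_dr}$.

Write $\varphi(\lambda)=1-\lambda^2\chi(\lambda^2)$ and $X_r=\chi(A^*A)A^*$. Then $I-AX_r$ and $I-X_rA$ are the diagonal blocks of $\varphi(\mathcal H)$. Markov's inequality for polynomials gives $\|X_r\|\le\max_{[-d,d]}|\varphi'|\le C_dr^2$. Thus $A$ is $(a,g')$-dispersive, with $a=a(d)$ and $g'\to\infty$.

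Suppose now that $k$, $K$ and $W$ stay bounded along a subsequence. Fix a large $L$ and let $n\to\infty$. Then $r(s)\le CL^2\le g'$, and (6.1) takes the place of (3.2). Inequality (5.4) gives $CL^{10}\zeta^L\ge1$, and in the Galerkin case (5.5) gives $CL^8\theta^L\ge1$. The constants do not depend on $L$, so both are false for large $L$. ∎

## 7. Conclusion

The optimal two-grid rate does not determine whether an efficient sparse multigrid method exists. For the matrices (1.2), this rate is exact in norm and asymptotically equal to that of a one-dimensional model problem. Yet no cycle in the class of Section 2 has polylogarithmic sweep count, transient growth and complexity at once. Sparse, well-conditioned transfer operators also miss the two-grid target when the coarsening is sufficiently aggressive.

A gap between an observed rate and the optimal rate therefore need not indicate a poor setup algorithm. It can come from the matrix, whose slow modes may have no sparse approximate representation. Our examples have locally tree-like graphs and do not arise from meshes in a fixed dimension. A theory that turns optimal rates into sparse solvers for such meshes must use information beyond the spectrum of the pencil $(A,M)$. We leave open whether the factor $K$ can be removed from Theorem 5.3, and whether $kKW$ is bounded below by a power of $n$.
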